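# A SHORT PROOF OF CONVERGENCE FOR TRIANGLE FIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangle fixing algorithms of Brickell, Dhillon, Sra, and Tropp compute a metric that is nearest to given dissimilarities in a vector $\ell_p$ norm. Their convergence was deduced from the general theory of Bregman's method and, for $p=1,\infty$, from a theorem of Mangasarian. This paper gives a short proof that uses neither result. The main observation is that adding a constant to all distances relaxes every triangle inequality by the same amount. Shifting an iterate up and down by the length of the last sweep then bounds the optimal error from both sides. The proof assumes exact steps. It covers every $1<p<\infty$, and it covers $p=1,\infty$ when the regularization parameter is below an explicit, exponentially small threshold.

**Key words.** metric nearness, triangle fixing, Bregman's method, Hildreth's method, exact regularization

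**AMS subject classifications.** 54E35, 65K05, 90C05, 90C25

## 1. Introduction

Measured dissimilarities often violate the triangle inequality, while many methods that use them require it. The *metric nearness problem* asks for the smallest correction that removes all violations. Brickell, Dhillon, Sra, and Tropp [4] solve it by *triangle fixing*. One sweeps through the triangles and adjusts three distances at a time, recording each adjustment so that it can later be withdrawn.

The central result of [4] is that this procedure converges to a nearest metric. It is stated in the text of sections 3.1–3.3 of that paper and is justified by the convergence theorem for Bregman's method [6]. For the $\ell_1$ and $\ell_\infty$ norms it also needs [4, Theorem 3.1], which is derived from [13]. The authors ask for a convergence proof independent of Bregman's method [4, section 7.2], and for a value of the regularization parameter that is guaranteed to work [4, section 3.2]. We supply both.

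Section 2 puts all the norms into one form, and section 3 states and proves the convergence theorem. Section 4 discusses variations, an open problem, and earlier proofs. The appendix treats the two remaining numbered results of [4], on shortest paths and MAX-CUT.

### 1.1. Contributions of this paper

The usual convergence proofs for methods of this kind have two halves. The first shows that the steps shrink. It is classical, and we reproduce it as Lemma 3.2. The second shows that the iterates approach the *nearest* feasible point, and this is where most of the work lies.

We replace the second half by one application of Hölder's inequality (Lemma 3.3). Let $1<p<\infty$, and suppose that a sweep changes the $N$ distances by a total of $\delta$. Adding $\delta$ to every distance then gives an exact metric whose error exceeds the optimum by at most $2\delta N^{1/p}$. This holds after every sweep, so convergence follows from $\delta\to0$.

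The argument needs no Karush–Kuhn–Tucker (KKT) theorem, no bound on the dual variables, and no identification of the constraints active in the limit. We also prove [4, Theorem 3.1] by elementary linear algebra, with an explicit threshold.

## 2. Problem formulation

Let $n\ge3$ and $N=\binom n2$. We identify symmetric $n\times n$ matrices having zero diagonal with vectors in $\mathbb R^N$. A *dissimilarity matrix* is a nonnegative such matrix, and a *distance matrix* is one that also satisfies the triangle inequalities. Given a dissimilarity matrix $D$, we seek a correction $E$, with vector $e$, that minimizes $\|e\|_p$ subject to

$$e_{ij}-e_{ik}-e_{kj}\le d_{ik}+d_{kj}-d_{ij}\qquad\text{for distinct } i,j,k. \tag{2.1}$$

Nonnegativity of $D+E$ follows by adding two inequalities of the same triangle. Any norm attains its minimum on a nonempty closed subset of $\mathbb R^N$, because the search can be confined to a compact ball. Hence a nearest distance matrix exists, which is [4, Theorem 2.1].

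Each algorithm of [4] addresses a problem of the form

$$\text{minimize }\|x\|_r\quad\text{over}\quad P=\{x: a_t^Tx\le b_t,\ t=1,\dots,m\}, \tag{2.2}$$

where $1<r<\infty$ and the $a_t$ are nonzero. In each case there is a vector $u$ such that

$$\|a_t\|_\infty\le1\quad\text{and}\quad a_t^Tu\le-1\qquad\text{for all }t. \tag{2.3}$$

The set $P$ contains all large multiples of $u$, and the norm is strictly convex. So (2.2) has a unique solution $x^*$. We write $\rho=\|x^*\|_r$.

### 2.1. The $\ell_p$ norms with $1<p<\infty$

Take $x=e$, $r=p$, and the constraints (2.1). Each $a_t$ has one entry $+1$ and two entries $-1$, so (2.3) holds with the all-ones vector $u=\mathbf 1$.

### 2.2. The $\ell_1$ and $\ell_\infty$ norms

As in [4], introduce variables $f_{ij}$ and the constraints $\pm e_{ij}-f_{ij}\le0$. For $p=\infty$, all the $f_{ij}$ are one and the same variable. Put $g=[e;f]$ and $c=[\mathbf 0;\mathbf 1]$, and let $G$ be the polyhedron defined by these constraints and (2.1).

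Metric nearness is then the linear program of minimizing $c^Tg$ over $G$. Let $g^*$ be its solution of least Euclidean norm. The algorithm fixes $\epsilon>0$ and minimizes $\|g+\epsilon^{-1}c\|_2$ over $G$ instead. This is (2.2) with $x=g+\epsilon^{-1}c$ and $r=2$, and (2.3) holds with $u=[\mathbf 1;2\cdot\mathbf 1]$.

## 3. Triangle fixing algorithms

Write $\|\cdot\|$ for $\|\cdot\|_r$, let $1/r+1/q=1$, and define $w(x)_i=\operatorname{sgn}(x_i)|x_i|^{r-1}$. For $r=2$ this is just $w(x)=x$. By direct calculation and Hölder's inequality,

$$w(x)^Tx=\|x\|^r,\qquad w(x)^Ty\le\|x\|^{r-1}\|y\|. \tag{3.1}$$

Triangle fixing keeps a vector $x$ and one number $z_t$ per constraint, all initially zero. A *step* at constraint $t$ replaces $x$ and $z_t$ by $x'$ and $z_t'$, where

$$w(x')=w(x)-\theta a_t,\qquad z_t'=z_t+\theta,\qquad \theta=\max\{\theta^*,-z_t\}.$$

Here $\theta^*$ is the value of $\theta$ that would give $a_t^Tx'=b_t$. It exists and is unique, because $a_t^Tx'$ decreases continuously and strictly from $+\infty$ to $-\infty$ as $\theta$ increases. Since $\theta\ge\theta^*$, with equality if $z_t'>0$, we have

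$$a_t^Tx'\le b_t,\quad\text{with equality if } z_t'>0. \tag{3.2}$$

By induction, at all times

$$z\ge0,\qquad w(x)=-\sum_t z_ta_t. \tag{3.3}$$

A *sweep* takes one step at each constraint, in any order. Its *length* $\delta$ is the sum of $\|x'-x\|_1$ over its $m$ steps.

For $p=2$ this is [4, Algorithm 3.1], and for other $1<p<\infty$ it is the method of [4, section 3.3]. For $p=1$ it is [4, Algorithm 3.2], whose starting point $e=0$, $f=-\epsilon^{-1}\mathbf 1$ is our $x=0$. For $p=\infty$ it is the analogue indicated there.

**Theorem 3.1** (convergence of triangle fixing). *Let $D$ be a dissimilarity matrix, and let the sweeps continue indefinitely.*

(a) *If $1<p<\infty$, then $D+E$ converges to the unique $\ell_p$-nearest distance matrix.*

(b) *If $p\in\{1,\infty\}$ and $\epsilon>0$ satisfies $\epsilon N3^N\max_{ij}d_{ij}\le1$, then $g$ converges to $g^*$. In particular, $D+E$ converges to an $\ell_p$-nearest distance matrix.*

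### 3.1. Convergence for $1<p<\infty$

Everything in this subsection applies to any problem (2.2) that satisfies (2.3).

**Lemma 3.2** (the sweeps shrink). *The iterates $x$ are bounded, and $\delta\to0$.*

*Proof.* Let $\Phi=\frac1q\|x\|^r+b^Tz$, which is initially zero. Every step satisfies $\theta(a_t^Tx'-b_t)\ge0$. Indeed, by (3.2), either the second factor vanishes, or it is negative and $\theta=-z_t\le0$. Thus

$$\theta b_t\le\theta a_t^Tx'=w(x)^Tx'-\|x'\|^r,$$

and the step lowers $\Phi$ by at least

$$B(x,x')=\tfrac1q\|x\|^r+\tfrac1r\|x'\|^r-w(x)^Tx'.$$

By Young's inequality in each coordinate, $B\ge0$, with equality only when $x'=x$.

By (3.3), $b^Tz\ge\sum_tz_ta_t^Tx^*=-w(x)^Tx^*$. Hence (3.1) gives

$$0\ge\Phi\ge\|x\|^{r-1}\big(\|x\|/q-\rho\big). \tag{3.4}$$

So $\|x\|\le q\rho$ and $\Phi$ is bounded below, which forces $B(x,x')\to0$. Since $B$ is continuous and positive off the diagonal, compactness of the ball gives $x'-x\to0$. A sweep has $m$ steps, so $\delta\to0$. $\square$

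**Lemma 3.3** (two-sided shift). *Let $x$ be the iterate at the end of a sweep of length $\delta$. Then*

$$x+\delta u\in P\qquad\text{and}\qquad\|x\|\le\|x^*+\delta u\|.$$

*Proof.* Since the step at constraint $t$, the number $z_t$ has not changed, and $a_t^Tx$ has changed by at most $\delta$. So (3.2) and (2.3) give

$$a_t^T(x+\delta u)\le b_t\quad\text{for all }t,$$

$$a_t^T(x-\delta u)\ge b_t\ge a_t^Tx^*\quad\text{whenever }z_t>0.$$

The first line says that $x+\delta u\in P$. Multiply the second by $z_t$ and sum over $t$. By (3.3), the result is $w(x)^T(x-\delta u)\le w(x)^Tx^*$. Therefore

$$\|x\|^r=w(x)^Tx\le w(x)^T(x^*+\delta u)\le\|x\|^{r-1}\|x^*+\delta u\|.\qquad\square$$

*Proof of Theorem 3.1(a).* By Lemma 3.3, after each sweep the point $x+\delta u$ is feasible and

$$\|x+\delta u\|\le\rho+2\delta\|u\|. \tag{3.5}$$

Since $\delta\to0$, these points form a bounded minimizing sequence in the closed set $P$. They therefore converge to the unique minimizer $x^*$. Every iterate of a sweep lies within $\delta$ of its last one, so the whole sequence of iterates converges to $x^*$. $\square$

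*Remarks.* Inequality (3.5) is the error bound announced in section 1.1. It justifies stopping when $\delta$ is small, provided that $\delta$ is accumulated step by step and is not taken to be the net change over the sweep.

For $p=2$ the proof also counts sweeps. Here $B=\frac12\|x'-x\|^2$, and (3.4) gives $\Phi\ge-\rho^2/2$. So the squared Euclidean lengths of all the steps sum to at most $\rho^2$. Each $\delta$ is a sum of $3m$ coordinate changes, so the Cauchy–Schwarz inequality gives $\sum\delta^2\le3m\rho^2$, summed over all sweeps. Now use $m\le n^3/2$ and $\|u\|^2=N\le n^2/2$ in (3.5). For any $\eta>0$, one of the first $\lceil3n^5/\eta^2\rceil$ sweeps yields, after the shift, a distance matrix with error at most $(1+\eta)\rho$.

### 3.2. Convergence for $\ell_1$ and $\ell_\infty$

Put $\tau=1/\epsilon$. Section 3.1, with $r=2$, shows that $g$ converges to the Euclidean projection $g_\tau$ of $-\tau c$ onto $G$. It remains to show that $g_\tau=g^*$. All norms in this subsection are Euclidean unless marked.

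For a set $I$ of constraints, let $V_I=\operatorname{span}\{a_t:t\in I\}$, and let $c_I$ be the component of $c$ orthogonal to $V_I$. Let $\gamma$ be the least nonzero value of $\|c_I\|$. It exists because there are finitely many $I$ and $c_\emptyset=c\ne0$.

**Lemma 3.4** (exact regularization). *If $\tau>\|g^*\|/\gamma$, then $g_\tau=g^*$.*

*Proof.* Expanding $\|g_\tau+\tau c\|^2\le\|g^*+\tau c\|^2$ gives

$$\|g_\tau\|^2+2\tau\,c^T(g_\tau-g^*)\le\|g^*\|^2. \tag{3.6}$$

The second term is nonnegative, so $\|g_\tau\|\le\|g^*\|$.

Let $I$ be the set of constraints that are tight at $g_\tau$, and let $H_I$ be the affine space on which they are all tight. Near $g_\tau$, the space $H_I$ lies in $G$. So $g_\tau$ is locally, and hence globally, the point of $H_I$ nearest to $-\tau c$. That is,

$$g_\tau=h_I-\tau c_I,$$

where $h_I\in V_I$ is the point of $H_I$ nearest to the origin. The two terms are orthogonal, so $\tau\|c_I\|\le\|g^*\|<\tau\gamma$. This forces $c_I=0$ and $g_\tau=h_I$.

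Thus $g_\tau$ takes only finitely many values on the interval $\tau>\|g^*\|/\gamma$. Projection onto a closed convex set is continuous, so $g_\tau$ equals a constant $\bar g$ there. Letting $\tau\to\infty$ in (3.6) shows that $\bar g$ solves the linear program. Since $\|\bar g\|\le\|g^*\|$, we have $\bar g=g^*$. $\square$

This proves [4, Theorem 3.1], and with it convergence for all sufficiently small $\epsilon$, as asserted in [4]. The explicit threshold takes two more estimates.

*Proof of Theorem 3.1(b).* Suppose that $c_I\ne0$, and choose a basis of $V_I$ among the $a_t$. It consists of at most $2N-1$ integer vectors, each of squared norm at most $3$. The number $\|c_I\|^2$ is the Gram determinant of this basis with $c$ appended, divided by the Gram determinant of the basis. The numerator is a positive integer, and the denominator is at most $3^{2N-1}$ by Hadamard's inequality. Hence $\gamma\ge\sqrt3\cdot3^{-N}$.

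Let $\Delta=\max_{ij}d_{ij}$ and $g^*=[e^*;f^*]$. The correction $E=-D$ is feasible. For $p=1$ this gives $\|e^*\|\le\|f^*\|\le\|f^*\|_1\le N\Delta$. For $p=\infty$ it bounds each of the $N+1$ entries of $g^*$ by $\Delta$ in absolute value. In both cases $\|g^*\|\le\sqrt2N\Delta$. So $\epsilon\|g^*\|\le\sqrt2\cdot3^{-N}<\gamma$, and Lemma 3.4 applies. $\square$

## 4. Discussion

The convergence argument of section 3.1 uses only one property of the triangle inequalities: a single direction $u$ relaxes all of them.

### 4.1. Variations

Some variants in [4, section 7.1], such as box constraints, admit no such direction. The iterates still converge for any problem (2.2) with nonzero $a_t$ and nonempty $P$. For this we return to the traditional use of limit points, and we lose the bound (3.5).

The proof of Lemma 3.2 applies unchanged. Let $\bar x$ be the limit of a subsequence of end-of-sweep iterates $x$. All iterates of those sweeps tend to $\bar x$. So (3.2) shows that $\bar x\in P$ and that, far enough along the subsequence, $z_t>0$ implies $a_t^T\bar x=b_t$. The summation in Lemma 3.3, with $\bar x$ in place of $x-\delta u$, gives $w(x)^T\bar x\le w(x)^Tx^*$. In the limit, (3.1) yields $\|\bar x\|\le\rho$, so $\bar x=x^*$.

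### 4.2. An open problem

The threshold in Theorem 3.1(b) is far too small for practical use. The experiments in [4] succeed with $\epsilon^{-1}\approx\max d_{ij}$. We do not know whether $\epsilon^{-1}=\operatorname{poly}(n)\max d_{ij}$ always suffices.

### 4.3. Related work

Triangle fixing is an instance of the method of Hildreth [9] when $r=2$, and of the method of Bregman [3] in general. Convergence proofs appear in [5, 6, 11, 12, 16], and most of them allow more general objectives than ours. Lemma 3.2 is the standard first half of such proofs: $-\Phi$ is the dual objective, and $B$ is a Bregman distance.

The saving is in the second half. The proofs known to us take one of three routes.

1. The row-action proofs, such as that of [6, Theorem 6.3.1], pass to a limit point, prove that it is feasible, show that the multipliers of its slack constraints vanish, and deduce optimality.
2. With a strictly feasible point, one can bound the dual iterates and prove that their limit points solve the dual problem; see [9, 16].
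3. The Euclidean proof of Boyle and Dykstra [2] controls the accumulated corrections along a subsequence, which is selected by a lemma on square-summable sequences.

Lemma 3.3 replaces these arguments by an inequality about a single sweep. We have not found it in the literature, but it has two clear antecedents. The closest is the intermediate optimality property of Lent and Censor [12], by which Hildreth's iterates solve perturbed problems exactly. The other is the use of a constant shift to make dissimilarities metric, as in Roth et al. [15].

Birgin and Raydan [1] point out that a small net change over a sweep is an unsafe stopping test. Veldt et al. [17] stop triangle fixing by monitoring both the duality gap and the constraint violations. Hildreth's method converges linearly [10], so the merit of our sweep count is only that it is explicit and independent of $D$.

Exact regularization is due to Mangasarian and Meyer [14] and Mangasarian [13], whose arguments use Lagrange multipliers. The fact that $g_\tau$ is affine in $\tau$ while it stays in one face, which underlies Lemma 3.4, is also known. González-Sanz and Nutz [8] prove it for polytopes, and they express the exact threshold in terms of the vertices.

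## Appendix. The remaining numbered results

These two results of [4] are independent of triangle fixing. We include short proofs for completeness.

### A.1. Shortest paths

Let $D$ be nonnegative with zero diagonal, not necessarily symmetric, and let $M^A$ be its matrix of shortest path lengths. Then $M^A\le D$, and $M^A$ satisfies the triangle inequalities. If $M\le D$ also satisfies them, summing along a shortest path gives $M\le M^A$. Thus $0\le D-M^A\le D-M$, and $M^A$ is a nearest decrease-only solution in every $\ell_p$ norm. This is [4, Lemma 4.1]. The argument is known; see, for example, [7, section 1.1].

### A.2. MAX-CUT

Let $D$ and $M$ be dissimilarity matrices, and let $0\le\eta\le1$. Write $\operatorname{cut}_S(D)=\sum_{i\in S,\,j\notin S}d_{ij}$, and let $S^*$ maximize it. Suppose that $\operatorname{cut}_S(M)\ge(1-\eta)\operatorname{maxcut}(M)$. Let $\sigma_+$ and $\sigma_-$ be the sums of the positive and negative parts of $m_{ij}-d_{ij}$ over $i<j$. Then

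$$\operatorname{cut}_S(D)\ge(1-\eta)\operatorname{cut}_{S^*}(M)-\sigma_+\ge(1-\eta)\operatorname{maxcut}(D)-\sigma_--\sigma_+.$$

In [4, section 5] the norm $\|M-D\|_1$ sums over all entries, so it equals $2(\sigma_++\sigma_-)$. We obtain the first bound of [4, Theorem 5.1], with the coefficient $1-\eta/2$ improved to $1/2$.

The second bound follows as in [4]. If $M\le\alpha D$ and $D\le\beta M$ with $\alpha,\beta>0$, then

$$\alpha\beta\operatorname{cut}_S(D)\ge\beta\operatorname{cut}_S(M)\ge(1-\eta)\beta\operatorname{cut}_{S^*}(M)\ge(1-\eta)\operatorname{maxcut}(D).$$

## References

[1] E. G. Birgin and M. Raydan, *Robust stopping criteria for Dykstra's algorithm*, SIAM J. Sci. Comput., 26 (2005), pp. 1405–1414.

[2] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in Advances in Order Restricted Statistical Inference, Lecture Notes in Statist. 37, Springer, 1986, pp. 28–47.

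[3] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 200–217.

[4] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp, *The metric nearness problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 375–396.

[5] Y. Censor and A. Lent, *An iterative row-action method for interval convex programming*, J. Optim. Theory Appl., 34 (1981), pp. 321–353.

[6] Y. Censor and S. A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, 1997.

[7] C. Fan, *Metric repair and testing via metric nearness*, arXiv:2612.20704, 2026.

[8] A. González-Sanz and M. Nutz, *Quantitative convergence of quadratically regularized linear programs*, arXiv:2408.04088, 2024.

[9] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., 4 (1957), pp. 79–85.

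[10] A. N. Iusem and A. R. De Pierro, *On the convergence properties of Hildreth's quadratic programming algorithm*, Math. Programming, 47 (1990), pp. 37–51.

[11] K. C. Kiwiel, *Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Working Paper WP-94-089, IIASA, Laxenburg, 1994.

[12] A. Lent and Y. Censor, *Extensions of Hildreth's row-action method for quadratic programming*, SIAM J. Control Optim., 18 (1980), pp. 444–454.

[13] O. L. Mangasarian, *Normal solutions of linear programs*, Math. Programming Stud., 22 (1984), pp. 206–216.

[14] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17 (1979), pp. 745–752.

[15] V. Roth, J. Laub, M. Kawanabe, and J. M. Buhmann, *Optimal cluster preserving embedding of nonmetric proximity data*, IEEE Trans. Pattern Anal. Machine Intelligence, 25 (2003), pp. 1540–1551.

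[16] P. Tseng and D. P. Bertsekas, *Relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 16 (1991), pp. 462–481.

[17] N. Veldt, D. F. Gleich, A. Wirth, and J. Saunderson, *A projection method for metric-constrained optimization*, arXiv:1806.01678, 2018.
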